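# Polyhedral Universality of the K-median Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the K-median polytope of a tree stops having a simple linear description in the assignment variables. A description is known for K ≤ 2, and we give one for K = 3 on a path. For every K ≥ 3 on trees with three leaves, and for every K ≥ 4 on paths, the facets are universal: the extreme rays of any rational cone {a ≥ 0 : Aa = 0} can be read from the facets for a suitable tree of linear size. We then consider systems that need only be correct for tree distances with unit demands, and that may discard non-optimal solutions. When K is allowed to grow, every such exact system is again universal. Finally, for each fixed ε > 0, and with K and n − K larger than a constant depending on ε, there is a tree on n vertices for which a worst case ratio of 2 − ε requires $\binom{n}{K}/n^{O(1/\varepsilon^2)}$ inequalities. The usual LP relaxation has ratio less than 2. The negative results all concern systems without auxiliary variables.

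**Key words and phrases:** K-median, trees, facets, universality, size of formulations

## 1 Introduction

Let $T=(V,E)$ be a tree with $n$ vertices and positive edge lengths, and let $w_{ij}$ be the length of the path from $i$ to $j$. The K-median problem asks for $K$ vertices, the medians, that minimize the total distance from the vertices to their closest medians. With $x_{ij}=1$ when $i$ is served by a median at $j$, the problem is

$$
(IP)\qquad z^*(w)=\min\Big\{ wx : \sum_{j}x_{ij}=1\ (i\in V),\ \ x_{ij}\le x_{jj}\ (i,j\in V),\ \ \sum_j x_{jj}=K,\ \ x\in\{0,1\}^{V\times V}\Big\}.
$$

Some optimal solution is *path consistent*: $x_{ij}\le x_{pj}$ whenever $p$ is on the path from $i$ to $j$. Let $Q_K$ be the linear relaxation of (IP) with these constraints added. An integer point of $Q_K$ divides $T$ into $K$ subtrees, called *clusters*, and picks a median in each. We call such a point a *K-partition*. The convex hull of the K-partitions is the *K-median polytope* $M_K(T)$.

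Tamir [16] solves (IP) in $O(Kn^2)$ time. Dynamic programs of this kind give polynomial size linear programs with auxiliary variables (Martin, Rardin and Campbell [14]). Much less is known in the variables $x$. Lemke [13] found the dimension of the polytope and raised the possibility that its facets are simple. For $K=2$ they are: one family of equations completes the description (Lemke [13], Goemans [9], and de Vries, Posner and Vohra [8]). The ratio of $z^*(w)$ to the minimum over $Q_K$ is at most $2-2/(K+1)$, and this bound is tight (Ward et al. [17]; see also [8]).

The study [8] leaves two main problems open. The first is to describe $M_K(T)$ for $K\ge3$. The second asks for less. Tree distances form a small family of objective functions, so one may look for a linear program that is exact only for these, and that is free to discard solutions that are not needed. Such a program is constructed in [8] for stars with at most two vertices on a branch.

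We show that neither problem has a simple solution on general trees, and that no small system improves on the ratio 2.

Section 2 fixes notation. In Section 3, we describe $M_3(T)$ completely when $T$ is a path. Section 4 gives a way to encode a linear system in a polytope. In Section 5, we use it to show that the facets of $M_K(T)$ are universal for each $K\ge3$ on trees with three leaves, and for each $K\ge4$ on paths. In particular, any list of positive integers occurs, up to scale, among the slacks of a facet. In Section 6, we prove the same for every system that is exact for tree distances, now with $K$ and $n$ polynomial in the size of the encoded system. In Section 7, we show that for $K=\lfloor n/2\rfloor$ there are trees on which any fixed improvement of the ratio 2 takes $2^{n-o(n)}$ inequalities. We close with open questions.

Several ideas come from earlier work.

- Universality theorems are known for traveling salesman polytopes (Billera and Sarangarajan [4]) and for three-way transportation polytopes (De Loera and Onn [7]). As in [7], we begin by reducing a linear system to single additions.
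- On a path, $M_K(T)$ is a polytope of routes with a prescribed number of arcs. Polytopes of this type are studied by Dahl, Foldnes and Gouveia [6] and by Stephan [15].
- Counting inequalities by means of excluded points with feasible midpoints goes back to Jeroslow [10]. The method is developed by Kaibel and Weltge [11], and Kolliopoulos and Moysoglou [12] apply it to approximate formulations of capacitated facility location.
- The stars in Sections 6 and 7 are variants of the tight examples in [8] and [13].

For the polytope of a general graph, see Avella and Sassano [2] and Baïou, Barahona and Correa [3].

## 2 Coordinates and Slacks

In this section, we introduce coordinates that record the boundaries of the clusters. We also define the quantity by which inequalities are compared.

For $j\in V$ and an edge $e=\{p,q\}$, where $p$ is the end closer to $j$, let

$$y_{je}=x_{pj}-x_{qj}.$$

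Path consistency says that $y\ge0$. In a K-partition, $y_{je}=1$ exactly when $j$ is a median and $e$ is a *boundary edge* of its cluster, that is, an edge with just one end in the cluster. Since $x_{ij}$ equals $x_{jj}$ minus the sum of $y_{je}$ over the path from $j$ to $i$, the numbers $x_{jj}$ and $y_{je}$ form a linear coordinate system.

Throughout, an equation counts as two inequalities. A *description* of $M_K(T)$ is a finite system of linear inequalities whose solution set is $M_K(T)$.

The polytope is not full dimensional, so a facet does not determine its coefficients. We work with slacks instead. The *slack* of $\pi x\ge\pi_0$ at a point $x$ is $\pi x-\pi_0$. The slacks of a facet at the K-partitions are determined up to a common positive factor. In the known description of $M_2(T)$, every slack at a 2-partition is 0 or 1.

**Remark** *Attach a path of $k$ new vertices to a leaf of $T$, and call the result $T'$. The partitions in which each new vertex is a cluster by itself are the vertices of a face of $M_{K+k}(T')$. This face is affinely isomorphic to $M_K(T)$, and $T'$ has as many leaves as $T$.*

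## 3 When K = 3 and the Tree is a Path

In this section, $T$ is the path $1,2,\dots,n$, and edge $e\in\{1,\dots,n-1\}$ joins $e$ to $e+1$. Comparing the assignment constraints of these two vertices shows that, on $Q_K$,

$$\sum_{j\le e}y_{je}=\sum_{j>e}y_{je}.$$

Call this common value $y_e$. By telescoping,

$$\sum_{e\ge j}y_{je}=x_{jj}-x_{nj},\qquad \sum_{e<j}y_{je}=x_{jj}-x_{1j}. \tag{1}$$

Hence $\sum_e y_e=K-1$.

**Theorem 1** *If $T$ is a path, then $M_3(T)$ is the set of $x\in Q_3$ such that, for every $Y\subseteq E$,*

$$\sum_{e\in Y}y_e\ \le\ \sum_{j\in V}\min\Big\{x_{1j},\sum_{e\in Y,\,e\ge j}y_{je}\Big\}+\sum_{j\in V}\min\Big\{x_{nj},\sum_{e\in Y,\,e<j}y_{je}\Big\}. \tag{2}$$

*Choosing one term from each minimum in all possible ways turns (2) into linear inequalities. Their slacks at 3-partitions are 0, 1 or 2.*

**Proof.** Take a 3-partition with boundary edges $e_1<e_2$. In the first sum on the right of (2), only the first median can contribute, and it contributes 1 exactly when $e_1\in Y$. In the second sum, the last median contributes 1 exactly when $e_2\in Y$. Thus (2) holds with equality, and the linear inequalities are valid. In any one of these, the first and last medians each contribute at most 1 to the right side. The middle median contributes at most the value of the left side. So the slack is at most 2.

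Conversely, let $x\in Q_3$ satisfy (2). Form a transportation problem in which each edge $e$ has demand $y_e$, and each vertex $j$ has two sources. The first source has supply $x_{1j}$ and ships to the edges $e\ge j$. The second has supply $x_{nj}$ and ships to the edges $e<j$. The capacity from $j$ to $e$ is $y_{je}$. Total supply and total demand both equal 2. By the max-flow min-cut theorem, (2) is the condition for a feasible shipment $\varphi$ to exist.

Let $\mu_{je}=y_{je}-\varphi_{je}\ge0$. From (1),

$$\sum_{e<j}\mu_{je}=x_{jj}-x_{1j}-x_{nj}=\sum_{e\ge j}\mu_{je}. \tag{3}$$

Because $\sum_j\varphi_{je}=y_e$,

$$\sum_{j\le e}\varphi_{je}=\sum_{j>e}\mu_{je},\qquad \sum_{j\le e}\mu_{je}=\sum_{j>e}\varphi_{je}. \tag{4}$$

Now build a network with five layers, which are copies of $V,E,V,E,V$. Send $x_{1j}$ from a source to $j$ in the first layer, and send $x_{nj}$ from $j$ in the last layer to a sink. Between consecutive layers send, in this order,

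- $\varphi_{je}$ from $j$ to $e\ge j$,
- $\mu_{je}$ from $e$ to $j>e$,
- $\mu_{je}$ from $j$ to $e\ge j$,
- $\varphi_{je}$ from $e$ to $j>e$.

The supply constraints, (3) and (4) show that this is a flow of value 1. It is therefore a convex combination of routes $j_1\le e_1<j_2\le e_2<j_3$. Each route is a 3-partition. The corresponding combination of 3-partitions agrees with $x$ in every $y_{je}$ and, by (3), in every $x_{jj}$. Hence it equals $x$. □

## 4 Encoding a Linear System

In this section, we reduce universality to one property of a polytope. Sections 5 and 6 verify this property for three different constructions.

Let $A$ be an integer matrix with $d\ge1$ columns and no zero row, and let

$$C(A)=\{a\in\mathbb R^d: a\ge0,\ Aa=0\}.$$

The *size* $\sigma$ of $A$ is $d$ plus the total number of binary digits in its nonzero entries. Every rational polytope is affinely isomorphic to a cross section of such a cone.

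Let $F$ be a finite set of points, and let $x^1,\dots,x^d$ be further points. Given a system of inequalities, keep those that are tight at every point of $F$, and list the slacks of each at $x^1,\dots,x^d$. We say that the system *encodes* $C(A)$ at $(F;x^1,\dots,x^d)$ if these slack vectors generate the cone $C(A)$. In that case, each extreme ray of $C(A)$ is spanned by the slack vector of one inequality of the system.

A *triple system* consists of disjoint finite sets $U_1,U_2,U_3$, with union $U$, and a list $H$ of triples $r=(r_1,r_2,r_3)$ with $r_k\in U_k$. Repeated triples are allowed. Let

$$L(H)=\big\{(\alpha_{r_1}+\alpha_{r_2}+\alpha_{r_3})_{r\in H}:\ \alpha\in\mathbb R^U\big\}.$$

**Lemma 1** *There is a triple system with $|U|+|H|=O(\sigma)$, in which $H$ consists of a sublist $H_0$ and $d$ other triples $r^1,\dots,r^d$, such that*

$$\{(h_{r^1},\dots,h_{r^d}):\ h\in L(H),\ h_r=0\text{ for all } r\in H_0\}=\{a: Aa=0\}.$$

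**Proof.** Start with variables $\xi_0=0$ and $\xi_k=a_k$ for $1\le k\le d$. For each column $k$, introduce variables for $2a_k,4a_k,\dots$ by repeated doubling, up to the highest binary digit in that column. For each row, use one addition at a time to form the sum of the terms with positive coefficients. Do the same for the terms with negative coefficients, with the signs removed. An empty sum is $\xi_0$. If the two sums are $\xi_i$ and $\xi_k$, impose $\xi_i+\xi_0=\xi_k$.

This gives variables $\xi_0,\dots,\xi_N$ and $O(\sigma)$ equations of the form $\xi_i+\xi_j=\xi_k$, where $N=O(\sigma)$. The solutions with $\xi_0=0$ project onto $\{a:Aa=0\}$.

Let $U_1,U_2,U_3$ be copies of $\{0,\dots,N\}$. Put into $H_0$ a triple $(i,j,k)$ for each equation, and the triples $(i,0,i)$ and $(0,i,i)$ for $0\le i\le N$. Let $r^k=(k,0,0)$.

Write $\alpha^1,\alpha^2,\alpha^3$ for the three parts of a vector $\alpha$, and put $\xi_i=\alpha^1_i-\alpha^1_0$. The sums on all the triples $(i,0,i)$ and $(0,i,i)$ vanish if and only if

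$$\alpha^1_0+\alpha^2_0+\alpha^3_0=0,\qquad \alpha^2_i-\alpha^2_0=\xi_i,\qquad \alpha^3_i-\alpha^3_0=-\xi_i\qquad(0\le i\le N).$$

Every $\xi$ with $\xi_0=0$ arises in this way. The sum on any triple $(i,j,k)$ is then $\xi_i+\xi_j-\xi_k$. Thus the other triples of $H_0$ impose the equations, and the sum on $r^k$ is $\xi_k$. □

We say that a polytope $G$ *realizes* $H$ if its vertices consist of a nonempty set $B$ and one further point $p_r$ for each $r\in H$, and

$$\{(g(p_r))_{r\in H}:\ g\text{ is affine and } g=0\text{ on }B\}=L(H).$$

**Lemma 2** *Let $G$ realize the triple system of Lemma 1. Put $F=B\cup\{p_r:r\in H_0\}$ and $x^k=p_{r^k}$. Suppose that a finite system of inequalities has solution set $R$, and that $R\cap\mathcal A=G$ for some affine subspace $\mathcal A$. Then the system encodes $C(A)$ at $(F;x^1,\dots,x^d)$.*

**Proof.** The slack of an inequality of the system is an affine function that is nonnegative on $G$. If it vanishes on $F$, then its values at the points $p_r$ form a vector of $L(H)$ that is zero on $H_0$. By Lemma 1, its values at $x^1,\dots,x^d$ form a vector of $C(A)$.

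Conversely, let $a\in C(A)$. There is an affine function $g$ that vanishes on $F$ and has $g(x^k)=a_k$ for all $k$. It is nonnegative at every vertex of $G$, and therefore on $R\cap\mathcal A$. By Farkas' lemma, $g$ agrees on $\mathcal A$ with a nonnegative constant plus a nonnegative combination of the slacks of the system. Evaluating at the points of $F$ shows that the constant is zero, and that each inequality with a positive multiplier is tight on $F$. Evaluating at $x^1,\dots,x^d$ gives the required expression for $a$. □

## 5 Facets for Three or More Medians

In this section, we show that Theorem 1 has no analogue if we add one branch to the path, or one median. We first realize an arbitrary triple system in each of these two cases. The sets $U_1,U_2,U_3$ and the list $H$ are assumed to be nonempty.

**Lemma 3** *There is a tree $T$ with three leaves and $|U|+|H|+4$ vertices such that a face of $M_3(T)$ realizes $H$.*

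**Proof.** The tree consists of three legs that meet at a center. We describe each leg starting from the center.

- Leg 1 begins with one edge $e_u$ for each $u\in U_1$. The outer end of the last of these edges and the next $|H|-1$ vertices are named $j_r$, for $r\in H$. After the last $j_r$ come two more edges, $e_*$ and $\tau_1$.
- For $k=2,3$, leg $k$ has one edge $e_u$ for each $u\in U_k$, followed by an edge $\tau_k$.

Thus $\tau_1,\tau_2,\tau_3$ are the edges at the three leaves. For $u\in U\cup\{*\}$, let $m_u$ be the end of $e_u$ that is farther from the vertices $j_r$. Every vertex is exactly one of a leaf, a vertex $j_r$, or a vertex $m_u$. Define $\tau(*)=\tau_1$, $\tau(u)=\tau_2$ for $u\in U_1\cup U_2$, and $\tau(u)=\tau_3$ for $u\in U_3$.

We *permit* the following boundary edges:

- $e_*,e_{r_1},e_{r_2},e_{r_3}$ for the median $j_r$;
- $e_u$ and $\tau(u)$ for the median $m_u$;
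- its own edge for a leaf.

Let $G_0$ be the face of $M_3(T)$ on which $y_{je}=0$ whenever $e$ is not permitted for $j$.

We list the vertices of $G_0$. The edges between the vertices $j_r$ are permitted for no median, so at most one $j_r$ is a median. One of the three clusters has two boundary edges, and its median is not a leaf. There are two cases.

*Case 1. Its median is $m_u$.* Its boundary edges are $e_u$ and $\tau(u)$. Beyond $\tau(u)$ is a single leaf. The median on the other side of $e_u$ is a vertex $j_r$ with $u\in\{*,r_1,r_2,r_3\}$. Call this 3-partition $x(r;u)$.

*Case 2. Its median is $j_r$.* Its boundary edges are two permitted edges $e_u$ and $e_v$, and the other medians are $m_u$ and $m_v$. Since $e_{r_1}$ separates $j_r$ from legs 2 and 3, the pair $\{u,v\}$ is one of

$$\{*,r_1\},\qquad\{r_2,r_3\},\qquad\{*,r_2\},\qquad\{*,r_3\}.$$

Call this 3-partition $x(r;u,v)$.

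All the listed partitions exist and belong to $G_0$. On $G_0$, the point $x$ is a linear function of

$$\rho_r=x_{j_rj_r},\qquad \theta_{ru}=y_{j_re_u},\qquad \eta_u=y_{m_u\tau(u)}.$$

Indeed, the coordinates $x_{m_um_u}$ and $y_{m_ue_u}$ both equal $\sum_r\theta_{ru}$, and the two coordinates of a leaf that are not identically zero are sums of the $\eta_u$. Also, $\sum_r\rho_r=1$. Hence the affine functions on $G_0$ are the functions

$$g=\sum_r\beta_r\rho_r+\sum_{r,u}\gamma_{ru}\theta_{ru}-\sum_u\alpha_u\eta_u$$

with arbitrary coefficients. Such a function vanishes at all the points $x(r;u)$ if and only if $\gamma_{ru}=\alpha_u-\beta_r$ for all $r$ and $u\in\{*,r_1,r_2,r_3\}$. In that case,

$$g(x(r;u,v))=\alpha_u+\alpha_v-\beta_r. \tag{5}$$

First take $\alpha_*=2$, $\alpha_u=0$ on $U_1$, $\alpha_u=1$ on $U_2\cup U_3$, and $\beta_r=2$. Then (5) equals 0 for the pairs $\{*,r_1\}$ and $\{r_2,r_3\}$, and equals 1 for the other two pairs. So $g\ge0$ defines a face $G$ of $G_0$ with vertices $x(r;u)$, $x(r;r_2,r_3)$ and $x(r;*,r_1)$.

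Let $p_r=x(r;*,r_1)$, and let $B$ consist of the other vertices of $G$. By (5), the affine functions that vanish on $B$ are obtained by choosing $\alpha$ freely and setting $\beta_r=\alpha_{r_2}+\alpha_{r_3}$. For such a function,

$$g(p_r)=(\alpha_*+\alpha_{r_1})-\alpha_{r_2}-\alpha_{r_3}.$$

As $\alpha$ varies, these vectors fill out $L(H)$. □

**Lemma 4** *There is a path $T$ with $O(|U|+|H|)$ vertices such that a face of $M_4(T)$ realizes $H$.*

**Proof.** With the notation of Section 3, a K-partition of a path is a route

$$\text{source}\to j_1\to e_1\to j_2\to\cdots\to e_{K-1}\to j_K\to\text{sink},\qquad j_k\le e_k<j_{k+1}.$$

The indicators of its possible arcs are $x_{1j}$ at the source, $x_{nj}$ at the sink, and $y_{je}$ between $j$ and $e$. These are nonnegative on $M_K(T)$, and by (1) they determine $x$.

Consider any acyclic network whose inner nodes are divided into *median nodes* and *edge nodes*. Suppose that each arc joins a median node to an edge node, the source or the sink. Number the inner nodes $1,\dots,N$ in topological order, and take a path with $N+1$ vertices. Identify node $k$ with vertex $k$ if it is a median node, and with edge $k$ otherwise. Set the indicators of all arcs outside the network to zero. The resulting face of $M_K(T)$ is affinely isomorphic to the convex hull of the routes of the network that have exactly $K$ median nodes.

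Our network has a median node $m_u$ for each $u\in U$, and an edge node $c_r$ for each $r\in H$. A *k-link* is a directed path with its own new inner nodes, of alternating types, $k$ of which are median nodes. Each $u$ has a *short* link and a *long* link. The connections are as follows.

- For $u\in U_1$, a 0-link and a 1-link from the source to $m_u$.
- For $u\in U_2$, a 0-link and a 2-link from the source to $m_u$.
- For $u\in U_3$, a 0-link and a 1-link from $m_u$ to the sink.
- For $r\in H$, arcs $m_{r_1}\to c_r$, $m_{r_2}\to c_r$ and $c_r\to m_{r_3}$, and a 3-link from $c_r$ to the sink.

Each route visits exactly one node $c_r$. Before $c_r$, it has 1 or 2 median nodes if it uses $m_{r_1}$, and 1 or 3 if it uses $m_{r_2}$. After $c_r$, it has 1 or 2 if it uses $m_{r_3}$, and 3 otherwise. Hence exactly four routes through $c_r$ have four median nodes:

- $b_r^1$ uses the short link of $r_1$ and the 3-link;
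- $b_r^2$ uses the short link of $r_2$ and the 3-link;
- $b_r^3$ uses the long link of $r_2$ and the short link of $r_3$;
- $p_r$ uses the long link of $r_1$ and the long link of $r_3$.

An affine function $g$ on this face is given by weights on the arcs, since a constant can be added to the arcs that leave the source. Let $\alpha_u$ be the weight of the long link of $u$ minus the weight of its short link. Then

$$g(p_r)-g(b_r^3)-g(b_r^1)+g(b_r^2)=\alpha_{r_1}-\alpha_{r_2}+\alpha_{r_3}.$$

Whatever the weights on the links, we can make $g(b_r^1)=g(b_r^2)=g(b_r^3)=0$ by choosing, in turn, the weights of $m_{r_1}\to c_r$, $m_{r_2}\to c_r$ and $c_r\to m_{r_3}$. Thus the face realizes $H$, with $B=\{b_r^k\}$. □

We now state the first main result.

**Theorem 2** *Let $A$ have size $\sigma$, and let $K\ge3$. There is a tree $T$ with three leaves and $O(\sigma+K)$ vertices, together with a set $F$ of K-partitions and K-partitions $x^1,\dots,x^d$, such that every description of $M_K(T)$ encodes $C(A)$ at $(F;x^1,\dots,x^d)$. If $K\ge4$, then the same holds for a path $T$.*

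**Proof.** Apply Lemma 3 or Lemma 4 to the triple system of Lemma 1. The Remark in Section 2 extends the construction to larger $K$. We obtain a face $G$ of $M_K(T)$ that realizes $H$. A face is the intersection of the polytope with an affine subspace, so Lemma 2 applies. □

Take a description that consists of the facets and the equations of the affine hull. The equations have slack zero. Hence each extreme ray of $C(A)$ comes from a facet of $M_K(T)$, and different rays come from different facets. A list of the facets of $M_3(T)$ therefore yields the vertices of an arbitrary rational polytope, given by linear constraints.

**Corollary 1** *Fix $K\ge3$ and consider trees with three leaves, or fix $K\ge4$ and consider paths.*

1. *For any positive integers $a_1,\dots,a_d$, some $M_K(T)$ has a facet whose slacks at $d$ specified K-partitions are proportional to $a_1,\dots,a_d$. The size of $T$ is polynomial in the binary length of $a$.*
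2. *For infinitely many $n$, some $M_K(T)$ has a facet for which every defining inequality with integer coefficients has a coefficient of absolute value $2^{\Omega(n)}$.*
3. *For infinitely many $n$, some $M_K(T)$ has $2^{\Omega(n)}$ facets.*

**Proof.** For the first statement, use the equations $a_k\xi_1-a_1\xi_k=0$ for $2\le k\le d$. Their nonnegative solutions form the ray through $a$.

For the second, take $a=(1,2^m)$, so that $n=O(m)$. Let $\pi x\ge\pi_0$ define the facet, with $\pi$ integral, and let $x^0\in F$. Then $\pi(x^1-x^0)$ is a positive integer, so $\pi(x^2-x^0)\ge2^m$. A K-partition has $n$ nonzero entries. Hence some entry of $\pi$ has absolute value at least $2^m/(2n)$.

For the third, use the equations $\xi_k+\xi'_k=\xi_0$ for $1\le k\le m$. This system has size $O(m)$, and its cone has $2^m$ extreme rays. □

## 6 Restricting to Tree Distances

The facets in Section 5 were constructed with arbitrary objective functions. One might hope that they become unnecessary when only tree distances are used, and when solutions may be discarded as in [8]. In this section, we show that universality survives both relaxations of the problem.

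Let $D$ be the set of distance vectors $w$ that arise from positive edge lengths on $T$, and assume $K<n$. A *formulation* for $(T,K)$ is a finite system of linear inequalities in $x$ whose solution set $R$ contains, for each $w\in D$, at least one optimal solution of (IP). The system may depend on $T$ and $K$ in any way, but not on $w$. Its *ratio* is the least $\rho\ge1$ such that

$$z^*(w)\le\rho\,wx\qquad\text{for all } x\in R \text{ and } w\in D. \tag{16}$$

If there is no such $\rho$, the ratio is infinite. The formulation is *exact* if its ratio is 1. Both sides of (16) are continuous in the edge lengths, so (16) remains true when some lengths are zero.

Some solutions can never be discarded. Call a K-partition *centered* if deleting the median from any cluster leaves components that each have fewer than half of the vertices of that cluster.

**Lemma 5** *Every centered K-partition satisfies every formulation for $(T,K)$.*

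**Proof.** Give length $n^2$ to the boundary edges of the partition, and length 1 to the other edges. The partition costs less than $n^2$. Hence an optimal solution serves no vertex across a boundary edge, and so it has exactly one median in each of the $K$ clusters.

Move the median of a cluster away from its given position, one edge at a time. Each step takes it closer to fewer than half of the vertices of the cluster, and farther from the rest. The cost therefore increases. Thus the partition is the only optimal solution of (IP). □

Next we show that an exact formulation must describe an arbitrary subset sum polytope. Let $s_1,\dots,s_m$ and $b$ be positive integers, and suppose that

$$S=\Big\{\xi\in\{0,1\}^m:\sum_i s_i\xi_i=b\Big\}$$

is nonempty.

**Lemma 6** *There is a tree $T$ with $\sum_i(3s_i+4)$ vertices, and an injective affine map $\xi\mapsto x(\xi)$, with the following properties for $K=m+b$. The points $x(\xi)$, $\xi\in S$, are K-partitions. If $\mathcal A=\{x(\xi):\xi\in\mathbb R^m,\ \sum_i s_i\xi_i=b\}$, then every exact formulation for $(T,K)$ has*

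$$R\cap\mathcal A=\operatorname{conv}\{x(\xi):\xi\in S\}.$$

**Proof.** A *broom* is a vertex, called its hub, with two leaves attached. Star $i$ has a center $c_i$ that is joined by *spokes* to the hubs of $s_i+1$ brooms. Form $T$ by joining $c_1,\dots,c_m$ in a path.

For $\xi\in\{0,1\}^m$, define $x(\xi)$ as follows. If $\xi_i=0$, then star $i$ is one cluster with median $c_i$. If $\xi_i=1$, then each broom of star $i$ is a cluster with its hub as median, and $c_i$ is added to the first of them. This map extends to an injective affine map on $\mathbb R^m$. The partition $x(\xi)$ is centered and has $m+\sum_i s_i\xi_i$ medians. By Lemma 5, $R$ contains $x(\xi)$ for all $\xi\in S$, which gives one inclusion.

For the other inclusion, fix $\gamma\in\mathbb R^m$ and a small $\eta\ge0$. Give length 0 to the edges inside the brooms, and length $n$ to the edges between centers. Give the spokes of star $i$ the length

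$$\ell_i=\frac{s_i-\eta\gamma_i}{3s_i+2}.$$

For small $\eta$, we have $0<\ell_i<1/3$. Star $i$ costs $3(s_i+1)\ell_i$ when $\xi_i=0$, and $\ell_i$ when $\xi_i=1$. Hence, for every point $x(\xi)$ of $\mathcal A$,

$$w\,x(\xi)=\sum_i3(s_i+1)\ell_i-b+\eta\,\gamma\xi. \tag{17}$$

We claim that, for all sufficiently small $\eta$,

$$z^*(w)=\min_{\xi\in S}w\,x(\xi). \tag{18}$$

The right side of (18) is less than $n$. So an optimal solution serves no vertex from another star, and it places $k_i\ge1$ medians in star $i$, where $\sum_i k_i=K$. Let $f_i(k)$ be the least cost of star $i$ with $k$ medians. We drop the index $i$ while we bound this function.

Suppose $1\le k\le s$. If the center is a median, then at least $s+2-k$ brooms have no median, and each of their vertices costs $\ell$. Otherwise at least $s+1-k$ brooms have no median, and each of their vertices costs $2\ell$. Since $2(s+1-k)\ge s+2-k$, in both cases

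$$f(k)\ge3(s+2-k)\ell .$$

With $s+1$ medians, either the center or a whole broom is without a median, so $f(s+1)\ge\ell$. It follows that $f(1)=3(s+1)\ell$ and $f(s+1)=\ell$. These are the two costs that occur in $x(\xi)$.

Now let $\eta=0$. Then $f(1)+1=f(s+1)+s+1$. For $1<k\le s$,

$$f(k)+k\ \ge\ f(1)+1+(k-1)(1-3\ell)\ >\ f(1)+1 .$$

For $k>s+1$, we have $f(k)+k\ge s+2>f(s+1)+s+1$. Thus $f_i(k)+k$ is minimized exactly at $k=1$ and $k=s_i+1$.

Because $\sum_i k_i$ is fixed and $S$ is nonempty, the optimal vectors $(k_i)$ are exactly the vectors $(1+s_i\xi_i)$ with $\xi\in S$. There are finitely many vectors $(k_i)$, and their costs are continuous in $\eta$. So no other vector is optimal when $\eta$ is small. This proves (18).

Finally, let $x(\xi')\in R\cap\mathcal A$. Take a small $\eta>0$. Exactness, (17) and (18) give $\gamma\xi'\ge\min_{\xi\in S}\gamma\xi$. Since $\gamma$ is arbitrary, $\xi'\in\operatorname{conv}S$. □

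The tree in Lemma 6 grows with the numbers $s_i$ themselves. The next lemma shows that numbers of polynomial magnitude are enough.

**Lemma 7** *For the triple system of Lemma 1, there are positive integers $m$, $s_1,\dots,s_m$ and $b$, all bounded by a polynomial in $\sigma$, such that $\operatorname{conv}S$ realizes $H$.*

**Proof.** Recall that each $U_k$ is a copy of $\{0,\dots,N\}$. Use 0-1 variables $\xi_{u0}$ and $\xi_{u1}$ for $u\in U$, and $\xi_r$ for $r\in H$. Impose the eight equations

$$\sum_{r\in H}\xi_r=1,\qquad\qquad \sum_{u\in U_k}(\xi_{u0}+\xi_{u1})=1\quad(k=1,2,3),$$

$$\sum_{u\in U_k}u\,(\xi_{u0}+\xi_{u1})+\sum_{r\in H}(N-r_k)\,\xi_r=N\quad(k=1,2,3),$$

$$\sum_{u\in U_1\cup U_2}\xi_{u1}+2\sum_{u\in U_3}\xi_{u0}=2 .$$

The first line selects one triple $r$, and one element of each $U_k$ with a label 0 or 1. The second line forces the three elements to be $r_1,r_2,r_3$. The third line forces their labels to be equal. So there are two solutions for each $r$. Let $b_r$ be the one with labels 0, and let $p_r$ be the one with labels 1.

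An affine function $g$ on these solutions is given by weights on the variables. Let $\alpha_u$ be the weight of $\xi_{u1}$ minus the weight of $\xi_{u0}$. Then

$$g(p_r)-g(b_r)=\alpha_{r_1}+\alpha_{r_2}+\alpha_{r_3}.$$

The weight of $\xi_r$ can always be chosen to make $g(b_r)=0$. Hence the convex hull of the solutions realizes $H$, with $B=\{b_r: r\in H\}$.

All coefficients in the eight equations are nonnegative integers. Choose an integer $\beta=O(\sigma^2)$ that exceeds every right side and the sum of the coefficients of every equation. Multiply the equations by $1,\beta,\dots,\beta^7$ and add them. By the uniqueness of expansions in base $\beta$, the resulting equation has the same 0-1 solutions. Its coefficients are positive, because every variable occurs in the first line, and they are less than $\beta^8$. □

**Theorem 3** *Let $A$ have size $\sigma$. There is a tree $T$ and an integer $K$, with $K<n\le\sigma^{O(1)}+O(1)$, together with a set $F$ of K-partitions and K-partitions $x^1,\dots,x^d$, such that every exact formulation for $(T,K)$ encodes $C(A)$ at $(F;x^1,\dots,x^d)$.*

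**Proof.** Apply Lemma 6 to the numbers from Lemma 7. The polytope $G=\operatorname{conv}\{x(\xi):\xi\in S\}$ is affinely isomorphic to $\operatorname{conv}S$, so it realizes $H$. Every exact formulation has $R\cap\mathcal A=G$. Now use Lemma 2. □

The argument of Corollary 1 applies again. For any positive integers $a_1,\dots,a_d$, there is a pair $(T,K)$ of polynomial size for which every exact formulation contains an inequality with slacks proportional to $a_1,\dots,a_d$. Also, for some constant $c>0$ and infinitely many $n$, there is a pair for which every exact formulation with integer coefficients needs a coefficient of absolute value at least $2^{n^c}$. This rules out exact formulations with polynomially bounded integer coefficients, however many inequalities they have.

## 7 Strength of Small Formulations

The system $Q_K$ can be written with $O(n^2)$ inequalities, and its ratio is less than 2. In this section, we give up exactness and ask only for a fixed improvement of this ratio. On some trees, that already takes about one inequality for each set of $K$ vertices.

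**Theorem 4** *Let $q\ge3$ be an integer, and let $q+1\le K\le n-q^2-3$. There is a tree $T$ on $n$ vertices, with at most four edges on any path, such that every formulation for $(T,K)$ with ratio at most $2-4/(q+2)$ has at least*

$$\binom nK\, n^{-(q^2+3q+4)}$$

*inequalities.*

**Proof.** Let $N=n-q^2-q-4$ and $M=K-q-1$. Then $0\le M\le N$. In this proof, a broom is a hub with $q-1$ leaves. The *star* of $T$ consists of a center $c$ that is joined by spokes to the hubs of $q+1$ brooms. The center is also joined to a vertex $o$, and $o$ has $N+2$ leaves. Let $W$ be a set of $N$ of these leaves.

For $I\subseteq W$, we define two partitions. In both, each leaf in $I$ is a cluster by itself, and $o$ is the median of a cluster that holds its other leaves. In $p(I)$, the star is one cluster with median $c$. In $p'(I)$, each broom is a cluster with its hub as median, and $c$ is added to the first broom.

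Both partitions are centered. They have $|I|+2$ and $|I|+q+2$ medians, respectively. Let $R$ be the solution set of a formulation with ratio at most $2-4/(q+2)=2q/(q+2)$. By Lemma 5,

$$p(I)\in R\ \text{ if } |I|=M+q-1,\qquad\quad p'(I)\in R\ \text{ if } |I|=M-1. \tag{19}$$

For each $I\subseteq W$ with $|I|=M$, let

$$x^I=\frac1q\,p(I)+\frac{q-1}{q}\,p'(I).$$

We first show that $x^I\notin R$. Give length 1 to the spokes. Give length $2q$ to the edge $\{c,o\}$ and to the edges from $o$ to $I$. Give length 0 to all other edges. Then $w\,p(I)=q(q+1)$ and $w\,p'(I)=1$, so $wx^I<q+2$.

On the other hand, $z^*(w)\ge2q$. This is clear for a solution that serves some vertex across an edge of length $2q$. Any other solution has a median at each leaf in $I$, and one more at $o$ or at another leaf of $o$. At most $q$ medians remain for the star. If $c$ is one of them, then two brooms have no median, and their $2q$ vertices cost 1 each. If not, then some broom has no median, and its $q$ vertices cost 2 each. Thus $x^I$ violates (16) for $\rho=2q/(q+2)$, and $x^I\notin R$.

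Next, let $|I|=|J|=M$ and $t=|I\setminus J|\ge q-1$. We show that the midpoint of $x^I$ and $x^J$ belongs to $R$. Let $\Delta$ be the symmetric difference of $I$ and $J$, so that $|\Delta|=2t$. Let $\bar p$ be the average of $p((I\cap J)\cup Z)$ over the sets $Z\subseteq\Delta$ of size $t+q-1$. Let $\bar p'$ be the average of $p'((I\cap J)\cup Z)$ over the sets $Z\subseteq\Delta$ of size $t-1$. Such sets exist because $t\ge q-1$. By (19), $\bar p,\bar p'\in R$.

The point $\frac1q\bar p+\frac{q-1}q\bar p'$ agrees with $x^I$ and $x^J$ in the assignments of all vertices outside $\Delta$. A leaf in $\Delta$ is assigned to itself in the amount

$$\frac1q\cdot\frac{t+q-1}{2t}+\frac{q-1}{q}\cdot\frac{t-1}{2t}=\frac12,$$

and the rest of it is assigned to $o$. Hence this point is $(x^I+x^J)/2$.

An inequality violated by both $x^I$ and $x^J$ would be violated by their midpoint. So the formulation has at least $|\mathcal I|$ inequalities, for any family $\mathcal I$ of $M$-subsets of $W$ in which $|I\setminus J|\ge q-1$ for all distinct members. Build $\mathcal I$ greedily. Each chosen set rules out at most

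$$\sum_{t=0}^{q-2}\binom Mt\binom{N-M}{t}\le n^{2q}$$

sets, including itself. Therefore $|\mathcal I|\ge\binom NM n^{-2q}$.

Finally, we can pass from $\binom nK$ to $\binom NM$ in $q^2+q+4$ steps. The first $q+1$ steps lower both arguments by one, and the others lower only the upper argument. Each step divides the value by at most $n$. The bound follows. □

For fixed $\varepsilon\in(0,1)$, the choice $q=\lceil4/\varepsilon\rceil$ shows that ratio $2-\varepsilon$ requires $\binom nK/n^{O(1/\varepsilon^2)}$ inequalities, for all $K$ in the range of Theorem 4. The choice $q=\lfloor n^{1/3}\rfloor$ gives the following threshold.

**Corollary 2** *Let $K=\lfloor n/2\rfloor$. Every tree on $n$ vertices has a formulation with $O(n^2)$ inequalities and ratio less than 2. For all large $n$, there is a tree on which every formulation with ratio at most $2-4n^{-1/3}$ has at least $2^{\,n-O(n^{2/3}\log n)}$ inequalities.*

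**Proof.** The first statement is the bound of [17] and [8] for $Q_K$. For the second, $q+2>n^{1/3}$ gives $2-4n^{-1/3}\le2-4/(q+2)$. Also, $\binom nK\ge2^n/(n+1)$. Now apply Theorem 4. □

## 8 Some Open Questions

Theorem 2 holds for three medians, but Theorem 3 needs $K$ to grow with the size of the encoded system. We do not know whether an exact formulation for tree distances has a simple form when $K$ is fixed. For $K=3$, we do not know whether polynomially many inequalities suffice. It would also be useful to know whether $n^{O_\varepsilon(K)}$ inequalities give ratio $1+\varepsilon$ on every tree, which would match the form of the bound in Theorem 4.

Finally, our results do not determine the worst case ratio of the usual relaxation on general graphs. It is at most 3 (Archer, Rajagopalan and Shmoys [1]), and it is less than 2 if a constant number of extra medians is allowed (Byrka et al. [5]). We leave open whether, with exactly $K$ medians, it can exceed the value 2 that is approached on trees.

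## References

[1] A. Archer, R. Rajagopalan and D. B. Shmoys. 2003. Lagrangian relaxation for the k-median problem: new insights and continuity properties, *European Symposium on Algorithms*, 31-42.

[2] P. Avella and A. Sassano. 2001. On the p-median polytope, *Mathematical Programming*, 89, 395-411.

[3] M. Baïou, F. Barahona and J. Correa. 2011. On the p-median polytope and the intersection property: polyhedra and algorithms, *SIAM J. on Discrete Mathematics*, 25, 1-20.

[4] L. J. Billera and A. Sarangarajan. 1996. All 0-1 polytopes are traveling salesman polytopes, *Combinatorica*, 16, 175-188.

[5] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan and Z. Wang. 2026. Iterative randomized rounding for k-median in general and Euclidean metrics, arXiv:2610.31229.

[6] G. Dahl, N. Foldnes and L. Gouveia. 2004. A note on hop-constrained walk polytopes, *Operations Research Letters*, 32, 345-349.

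[7] J. A. De Loera and S. Onn. 2006. All linear and integer programs are slim 3-way transportation programs, *SIAM J. on Optimization*, 17, 806-821.

[8] S. de Vries, M. E. Posner and R. V. Vohra. 2007. Polyhedral properties of the K-median problem on a tree, *Mathematical Programming*, 110, 261-285.

[9] M. Goemans. 1992. Notes on the median polytope on trees, unpublished notes, as reported in [8].

[10] R. G. Jeroslow. 1975. On defining sets of vertices of the hypercube by linear inequalities, *Discrete Mathematics*, 11, 119-124.

[11] V. Kaibel and S. Weltge. 2015. Lower bounds on the sizes of integer programs without additional variables, *Mathematical Programming*, 154, 407-425.

[12] S. G. Kolliopoulos and Y. Moysoglou. 2013. Exponential lower bounds on the size of approximate formulations in the natural encoding for capacitated facility location, arXiv preprint.

[13] P. Lemke. 1986. Some Properties of the K-median Problem Polytope, Ph.D. dissertation, Rensselaer Polytechnic Institute, as reported in [8].

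[14] R. K. Martin, R. L. Rardin and B. A. Campbell. 1990. Polyhedral characterization of discrete dynamic programming, *Operations Research*, 38, 127-138.

[15] R. Stephan. 2006. Facets of the (s,t)-p-path polytope, arXiv:math/0606308.

[16] A. Tamir. 1996. An $O(pn^2)$ algorithm for the p-median and related problems on tree graphs, *Operations Research Letters*, 19, 59-64.

[17] J. Ward, R. T. Wong, P. Lemke and A. Oudjit. 1994. Properties of the tree K-median linear programming relaxation, manuscript, as reported in [8].
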